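# String Extension Learning without Characteristic Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Heinz (2010) showed that any map from strings to finite sets determines a class of languages, with finite sets as grammars, that can be identified in the limit from positive data. His learner is incremental, globally consistent, locally conservative and set-driven. This note proves that theorem in full, directly from the definitions. The identification argument takes five sentences and uses no lemmas. Canonical grammars and characteristic samples, on which the original proof depends, are obtained afterwards as a corollary.

## 1 Introduction

A natural way to generalize from positive examples is to collect the features they display and to accept any string that displays no others. Heinz (2010) calls this *string extension learning*. His main theorem says that, when grammars are finite sets of features, the method succeeds in the sense of Gold (1967). For each fixed $k$, it covers the Strictly $k$-Local and Locally $k$-Testable languages (McNaughton and Papert, 1971) and the $k$-Piecewise Testable languages (Simon, 1975), among others.

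The original proof passes through four auxiliary statements. Every language in the class has a canonical grammar (his Remark 1). Inclusion between these languages matches inclusion between their canonical grammars (Lemma 1). Every finite sample lies in a least language of the class (Theorem 3). Every language of the class has a finite characteristic sample (Lemma 2). Together they determine in advance which grammar the learner will reach and which data will take it there.

The proof below determines neither. It uses an arbitrary grammar for the target only as an upper bound on the hypotheses. That one bound both makes the learner converge and keeps it from overgeneralizing, so all four statements can be dropped.

Reasoning of this kind is familiar elsewhere. It underlies the elimination algorithm for conjunctions (Valiant, 1984), its analysis in the mistake-bound model (Littlestone, 1988), and the learning of ideals in Noetherian rings (Stephan and Ventsov, 2001). The learner itself is a form of the closure algorithm (Helmbold et al., 1990). What is offered here is a shorter proof of Heinz's theorem, not a new learning principle.

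§2 and §3 give the definitions, and §4 gives the proof. §5 applies it to subregular classes, and §6 shows that each assumption it uses is needed. §7 compares it with the closest earlier arguments.

## 2 Preliminaries

The notation follows Heinz (2010). The set of strings, or *words*, over a finite alphabet $\Sigma$ is $\Sigma^*$, and $\lambda$ is the empty word. A *language* is a set of words. For a set $A$, write $\mathcal P_{fin}(A)$ for the collection of its finite subsets.

A *text* is a sequence $t(0),t(1),\dots$ in which each entry is a word or the pause symbol $\#$. Write $t[i]$ for $t(0),\dots,t(i)$, and $t[-1]$ for the empty sequence. The *content* of a sequence is the set of words occurring in it. A *text for* $L$ is a text with content $L$.

A *learner* $\phi$ assigns a grammar to each finite sequence, and each grammar $G$ has a language $L(G)$. The learner *converges* to $H$ on $t$ iff $\phi(t[i])=H$ for all sufficiently large $i$. It *identifies* a class $\mathcal L$ *in the limit* iff, on every text for every $L\in\mathcal L$, it converges to some $H$ with $L(H)=L$.

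A learner is

- *incremental* iff $\phi(t[i])$ is determined by $\phi(t[i-1])$ and $t(i)$;
- *set-driven* iff $\phi(t[i])$ is determined by $\mathrm{content}(t[i])$;
- *globally consistent* iff $\mathrm{content}(t[i])\subseteq L(\phi(t[i]))$;
- *locally conservative* iff $\phi(t[i])\ne\phi(t[i-1])$ only when $t(i)$ is a word outside $L(\phi(t[i-1]))$.

These four conditions are required here for all texts $t$ and all $i\geq 0$.

## 3 Grammars and Languages

Fix any set $A$ and any total function $f:\Sigma^*\to\mathcal P_{fin}(A)$. Such an $f$ is a *string extension function*. The set $A$ may be infinite.

**Definition 1** (Heinz, 2010) A *grammar* is a finite set $G\subseteq A$. Its language, and the class of all such languages, are
$$L(G)=\{w\in\Sigma^*: f(w)\subseteq G\},\qquad \mathcal L_f=\{L(G):G\in\mathcal P_{fin}(A)\}.$$

Different grammars may have the same language, because a grammar may contain elements that no word of its language displays. Nothing below requires these elements to be removed.

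For a set of words $S$, let $f(S)$ abbreviate $\bigcup_{w\in S}f(w)$. To treat pauses and words alike, put $f(\#)=\emptyset$.

## 4 String Extension Learning

The learner accumulates the features of the words it reads.

**Definition 2** (Heinz, 2010) On a text $t$, the learner $\phi_f$ outputs $\phi_f(t[i])=G_i$, where
$$G_{-1}=\emptyset,\qquad G_i=G_{i-1}\cup f(t(i))\quad (i\ge 0).$$

The next two results are Theorems 4 and 5 of Heinz (2010). The first is routine, as it is there, and the second does not depend on it.

**Theorem 1** *For every string extension function $f$, the learner $\phi_f$ is incremental, set-driven, globally consistent and locally conservative.*

**Proof:** The update rule is incremental. Unwinding it gives $G_i=f(\mathrm{content}(t[i]))$. So $G_i$ depends only on the content of $t[i]$, and each word $w$ of that content satisfies $f(w)\subseteq G_i$, that is, $w\in L(G_i)$. Finally, if $G_i\neq G_{i-1}$ then $f(t(i))\not\subseteq G_{i-1}$, so $t(i)$ is a word outside $L(G_{i-1})$. □

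**Theorem 2** *For every string extension function $f$, the learner $\phi_f$ identifies $\mathcal L_f$ in the limit.*

**Proof:** Let $G$ be any grammar and $t$ any text for $L(G)$. Every $f(t(i))$ is a subset of $G$, so
$$G_0\subseteq G_1\subseteq G_2\subseteq\cdots\subseteq G.$$
Since $G$ is finite, the $G_i$ are eventually all equal to some $H\subseteq G$. If $w\in L(G)$, then $w=t(i)$ for some $i$, so $f(w)\subseteq G_i\subseteq H$ and $w\in L(H)$. If $w\in L(H)$, then $f(w)\subseteq H\subseteq G$ and $w\in L(G)$. □

This completes the proof of the main theorem. The objects that the original proof constructs beforehand can now be read off any run of the learner.

**Corollary 1** *Let $t$ be a text for $L\in\mathcal L_f$, and let $S$ be the set of words at which $\phi_f$ changes its hypothesis on $t$.*

1. *The learner converges to $f(L)$. In particular, $f(L)$ is a grammar for $L$, its canonical grammar.*
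2. *There are at most $|f(L)|$ changes, and $L$ is the least language in $\mathcal L_f$ containing $S$. Thus $S$ is a finite characteristic sample for $L$.*

**Proof:** The limit $H$ is the union of the sets $f(t(i))$, which is $f(L)$. Each change adds a new element of $H$, so there are at most $|H|$ changes. Each element of $H$ is added at some change, so $H=f(S)$. Now $S\subseteq L$, and if $S\subseteq L(G')$ for a grammar $G'$, then $H=f(S)\subseteq G'$, whence $L=L(H)\subseteq L(G')$. □

## 5 Subregular examples

Two of Heinz's examples illustrate the scope of the proof.

### 5.1 Strictly $k$-Piecewise languages

For fixed $k$, these languages arise when $f(w)$ is the set of subsequences of $w$, contiguous or not, of length at most $k$. They show that the limit $H$ in Theorem 2 can be smaller than the bound $G$.

**Example 1** Take $k=2$, $\Sigma=\{a,b\}$ and $G=\{\lambda,a,aa,ab\}$. Since $b\notin G$, the language $L(G)$ is $a^*$. Table 1 shows the beginning of a text for it. No later word changes the hypothesis, so $H=\{\lambda,a,aa\}$. The element $ab$ is never observed, yet the proof applies to $G$ as it stands.

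| $i$ | $t(i)$ | $G_i$ | $L(G_i)$ |
|---|---|---|---|
| $-1$ | | $\emptyset$ | $\emptyset$ |
| $0$ | $a$ | $\{\lambda,a\}$ | $\{\lambda,a\}$ |
| $1$ | $\#$ | $\{\lambda,a\}$ | $\{\lambda,a\}$ |
| $2$ | $aaa$ | $\{\lambda,a,aa\}$ | $a^*$ |

Table 1: A run that identifies $L(G)$ without reaching $G$.

### 5.2 Strictly $k$-Local languages

Heinz describes these languages with three functions, which record prefixes, suffixes and interior factors. To do so he extends the framework to finite tuples of functions $f_j:\Sigma^*\to\mathcal P_{fin}(A_j)$, $1\le j\le n$. Grammars become tuples $(X_1,\dots,X_n)$ of finite sets, with inclusion and union taken coordinatewise.

Theorems 1 and 2 already cover this extension. The map
$$(X_1,\dots,X_n)\mapsto\bigcup_{j=1}^n\bigl(\{j\}\times X_j\bigr)$$
is a bijection from such tuples to the finite subsets of the disjoint union of the $A_j$. It preserves unions, and it preserves inclusion in both directions. It therefore turns the tuple learner into the learner of Definition 2 for the same class.

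## 6 Other examples

The proof of Theorem 2 invokes three assumptions, once each: the text stays within the target, the grammar is finite, and the text exhausts the target. The finite languages show that none can be omitted.

**Example 2** Let $\Sigma=\{a\}$, $A=\Sigma^*$ and $f(w)=\{w\}$, so that $L(G)=G$.

1. If the text may leave the target, then for $G=\emptyset$ the text $a,a,\dots$ leads to the wrong limit $\{a\}$.
2. If grammars may be infinite, then on any text for $G=\Sigma^*$ the hypothesis changes infinitely often.
3. If the text may omit words, then for $G=\{a\}$ the text $\#,\#,\dots$ leads to the wrong limit $\emptyset$.

## 7 Conclusion and open questions

Beyond the definitions, Heinz's theorem needs only one fact: an increasing sequence of subsets of a finite set is eventually constant.

The closest earlier argument is the informal paragraph preceding Lemma 2 in Heinz (2010), which already singles out finiteness as the reason for convergence. It argues that each element of the target grammar is eventually observed. As Example 1 shows, this requires the grammar to be canonical. A complete proof along those lines must show that $f(L)$ is finite and generates $L$, find a witness in the text for each of its elements, and pass to a time when all the witnesses have appeared. The proof of Theorem 2 needs neither the passage to a canonical grammar nor the witnesses. The saving over that sketch is modest, while the saving over the formal proof is its whole chain of auxiliary results.

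Kasprzik and Kötzing (2010) and Heinz et al. (2012) generalize the framework by replacing finite sets with lattice elements and unions with joins. The latter paper also characterizes the resulting classes. As I recall their treatment, every grammar is required by definition to be a join of finitely many values of $f$, and convergence follows once the corresponding words have appeared. Deriving Theorem 2 in that way again requires canonical grammars and finite samples that generate them. I have not been able to recheck their proofs, so this comparison rests on that recollection.

Their more general results are not reproved here. The proof of Theorem 2 does carry over to any join-semilattice with a least element in which no infinite strictly ascending chain has an upper bound: read the order for $\subseteq$ and the join for $\cup$. A natural question is which other classes of linguistic interest have grammars of this kind.
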